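\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\title{Singular values of the weighted increments matrix for some fractional Brownian sheets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The weighted quadratic variation of a fractional Brownian sheet $W$ is the squared Hilbert--Schmidt norm of an $n\times n$ matrix, formed by the rectangular increments multiplied by a weight $g(W)$. We study the singular values of this matrix for smooth $g$ and Hurst indices $\alpha,\beta\le\frac12$, and find a phase transition at $h:=\alpha+\beta=\frac12$. For $h>\frac12$ there is no outlier above the bulk, and every even power sum of the singular values satisfies a stable central limit theorem, the first being R\'eveillac's. For $h=\frac12$ the outliers are given by the integral operator with kernel $g'(W)/4$. For $h<\frac12$, unless $g''(W)$ vanishes identically, their number is of exact order $n^{(1-2h)/(1+2h)}$ and they follow a Pareto law.
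\end{abstract}

\section{Introduction}

Weighted quadratic variations are a basic tool for the study of processes observed on a grid. For a fractional Brownian sheet $W$ with Hurst indices $\alpha,\beta$, put $h:=\alpha+\beta$ and $z_{ij}:=(\frac{i-1}n,\frac{j-1}n)$, and consider the normalized rectangular increments
$$\xi_{ij}:=n^h\big(W(z_{i+1,j+1})-W(z_{i+1,j})-W(z_{i,j+1})+W(z_{ij})\big).$$
R\'eveillac proved in \cite{Rev} that for $\alpha,\beta<\frac12$ with $h>\frac12$, and for $f\in\mathcal C^4$ satisfying a moment condition,
\begin{equation}\label{eq:rev}
X^n_{(s,t)}(f):=\frac1n\sum_{i=1}^{[ns]}\sum_{j=1}^{[nt]}f(W(z_{ij}))(\xi_{ij}^2-1)\longrightarrow\sigma_{\alpha,\beta}\int_0^s\!\!\int_0^tf(W)\,dB
\end{equation}
stably in finite-dimensional law, where $B$ is an independent Brownian sheet. The condition $h>\frac12$ enters his proof through an error term of order $n^{1-2h}$.

With two parameters the increments form a matrix. Set
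\begin{equation}\label{eq:M}
M_n:=n^{-1/2}\big(g(W(z_{ij}))\,\xi_{ij}\big)_{1\le i,j\le n}.
\end{equation}
Then $M_nM_n^\top$ is the realized covariance matrix of the $n$ rows of weighted increments, and $X^n_{(1,1)}(g^2)$ is its recentered trace. We ask what the rest of the spectrum looks like, and whether the line $h=\frac12$ can be seen in it.

This line turns out to be exactly where outliers appear. Let $\alpha,\beta\le\frac12$ and $g\in\mathcal C^2$. The singular values $s_1(M_n)\ge s_2(M_n)\ge\cdots$ have a random limiting distribution, whose support has a finite upper edge $\lambda$. Let $T$ be the operator on $L^2[0,1]$ with kernel $\frac14g'(W(s,t))$. We prove (Theorem \ref{th:main}) that for fixed $j$, in probability,
$$\begin{array}{rcll}
s_j(M_n)&\to&\lambda&\text{if }h>\frac12,\\[2pt]
s_j(M_n)&\to&\max\{\lambda,s_j(T)\}\quad&\text{if }h=\frac12,\\[2pt]
n^{h-1/2}s_j(M_n)&\to&s_j(T)&\text{if }h<\frac12.
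\end{array}$$
For $h<\frac12$ and $g\in\mathcal C^4$ we obtain the asymptotic number of singular values above every level larger than $\lambda$ (Theorem \ref{th:count}). For $h>\frac12$ and $g\in\mathcal C^{4k}$ we extend \eqref{eq:rev} to the trace of $(M_nM_n^\top)^k$ (Theorem \ref{th:clt}). The mechanism is the following. Each increment has a covariance of order $n^{-h}$ with the point at which its weight is evaluated. This is negligible entry by entry, but the effect is coherent across the matrix and has operator norm of order $n^{1-h}$, against $\sqrt n$ for the noise.

The weighted variations of fractional Brownian motion were analysed by Nourdin and Nualart \cite{NN} and by Nourdin, Nualart and Tudor \cite{NNT}. From \cite{NN} we take the splitting of a weighted sum into a Skorohod integral and a correction. For the sheet, unweighted variations are treated in \cite{RST,PR}. These works concern scalar sums. Nourdin and Zheng \cite{NZ} study unweighted Wishart matrices of fractional noise when one dimension is much larger than the other.

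For deterministic weights, bulk laws and central limit theorems of the kind found here are familiar in random matrix theory \cite{HLN,AZ1,AZ2}, and sharp norm bounds for Gaussian matrices are given in \cite{BBvH}. Outliers produced by a signal of finite rank are described in \cite{BBP,BGN}; see \cite{Fleig,His} for recent models with a power-law signal or a limiting integral operator. These results do not cover $M_n$. It is not Gaussian, no signal is added to it, and its weights are functions of the partial sums of its own noise. To our knowledge its spectrum has not been studied.

Besides \cite{BBvH}, we borrow the genus expansion (see \cite{MS}), the IMS localization of Schr\"odinger operator theory, and approximation up to small rank plus small norm, as used for locally Toeplitz matrices \cite{Tilli}. Our decoupling inequality is a variant of Pisier's rotation argument \cite{Pisier}; see \cite{Maas} for related inequalities.

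Section \ref{s:prelim} fixes the notation and recalls the tools. The three theorems are stated and proved in Section \ref{s:main}, using lemmas established in Section \ref{s:lemmas}.

\section{Preliminaries and notations}\label{s:prelim}

Throughout, $0<\alpha,\beta\le\frac12$. The letter $C$ stands for constants which do not depend on the size of the matrices.

\subsection{The fractional Brownian sheet}

We take $W$ to be the continuous centered Gaussian field on $\R^2$ with
$$\E[W(s,t)W(s',t')]=R_\alpha(s,s')R_\beta(t,t'),$$
where $R_H(s,s')=\frac12(|s|^{2H}+|s'|^{2H}-|s-s'|^{2H})$. We write $W'$ for an independent copy and $\xi'_{ij}$ for its normalized increments. One has
$$\E[\xi_{ij}\xi_{kl}]=\rho_\alpha(i-k)\rho_\beta(j-l),\qquad\rho_H(x):=\tfrac12\big(|x+1|^{2H}+|x-1|^{2H}-2|x|^{2H}\big).$$
For $H\le\frac12$ we have $\rho_H(0)=1$, $\rho_H(k)\le0$ for integers $k\ne0$, and $\sum_k|\rho_H(k)|\le2$. So the covariance matrix of the array $\xi$ has norm at most $4$. For $H<\frac12$ we also have $\sum_k\rho_H(k)=0$. The covariance of $W$ and the inequality $\big||x|^{2H}-|y|^{2H}\big|\le|x-y|^{2H}$ give, for all $z$,
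\begin{equation}\label{eq:cov}
|\E[W(z)\xi_{ij}]|\le n^{-h},\qquad\E[W(z_{ij})\xi_{ij}]=\tfrac14n^{-h}a_\alpha(i)a_\beta(j).
\end{equation}
Here $a_H(i):=1-i^{2H}+(i-1)^{2H}$ lies in $[0,1]$, and tends to $1$ if $H<\frac12$.

\subsection{Malliavin calculus and Gaussian matrices}

We refer to \cite{Nualart} for the following notions. If $X,X_1,\dots,X_m$ belong to the first chaos and $\Phi=\psi(X_1,\dots,X_m)$, the derivative of $\Phi$ in the direction $X$ is
$$D_X\Phi:=\sum_k\partial_k\psi(X_1,\dots,X_m)\,\E[XX_k].$$
The integration by parts formula reads $\E[\Phi X]=\E[D_X\Phi]$, and $\Phi\diamond X:=\Phi X-D_X\Phi$ is a Skorohod integral. The Ornstein--Uhlenbeck semigroup is $O_t\Phi=\E'[\Phi(e^{-t}W+\sqrt{1-e^{-2t}}\,W')]$, where $\E'$ integrates over $W'$. Its generator satisfies $\mathcal L\psi(X)=\Var(X)\psi''(X)-X\psi'(X)$.

We write $\|\cdot\|$ for the operator norm, and $\Cov X$ for the covariance matrix of the entries of a random matrix $X$. For centered Gaussian matrices, $\Cov X\le\Cov Y$ implies $\E\|X\|\le\E\|Y\|$. Comparison with independent entries and the Poincar\'e inequality then show that, if $X$ is $p\times q$ and $\|\Cov X\|\le v^2$,
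\begin{equation}\label{eq:gauss}
\E\|X\|\le v(\sqrt p+\sqrt q),\qquad\Var\|X\|\le v^2.
\end{equation}

We shall also use \cite[Theorem 1.2]{BBvH}. Let $X$ be a centered Gaussian symmetric $d\times d$ matrix. Let $\mu_k$ be the contribution of the non-crossing pairings to the Wick expansion of $d^{-1}\E\Tr X^{2k}$, and let $\|X_{\rm free}\|=\lim_k\mu_k^{1/2k}$. Then, with a universal constant $C$,
\begin{equation}\label{eq:bbvh}
\E\|X\|\le\|X_{\rm free}\|+C\|\Cov X\|^{1/4}\,\|\E X^2\|^{1/4}(\log d)^{3/4}.
\end{equation}
Note that $\|\E X^2\|\le d\,\|\Cov X\|$.

\subsection{Singular values}

An $n\times n$ matrix is identified with an operator on $L^2[0,1]$ through the orthonormal system $\sqrt n\,\mathbf 1_{[(i-1)/n,i/n)}$, $1\le i\le n$. The orthogonal projection on the span of this system is $P_n$. For a compact operator $A$ and a scale $K>0$ put
$$\varphi^K_A(y):=s_{[yK]+1}(A)\quad(y>0),\qquad|A|_K:=\inf\{\delta>0:\varphi_A^K(\delta)\le\delta\}.$$
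Ky Fan's inequalities give
\begin{equation}\label{eq:fan}
\varphi^K_{A+B}(y+y')\le\varphi^K_A(y)+\varphi^K_B(y'),\qquad\varphi^K_{AB}(y+y')\le\varphi^K_A(y)\,\varphi^K_B(y').
\end{equation}
Hence $|\cdot|_K$ is subadditive. From its definition,
\begin{equation}\label{eq:small}
|A|_K\le\min\big\{\|A\|,\ K^{-1}\rank A,\ (K^{-1}\|A\|_\HS^2)^{1/3}\big\}.
\end{equation}

We equip the nonincreasing right-continuous functions $(0,\infty)\to[0,\infty)$ with the L\'evy distance. This is the infimum of the $\delta$ such that $\varphi(y+\delta)\le\psi(y)+\delta$ and $\psi(y+\delta)\le\varphi(y)+\delta$ for all $y$. The space is separable and, by Helly's theorem, complete. Convergence in it implies convergence at the continuity points of the limit. For $n\times n$ matrices $A_n$, the function $\varphi^n_{A_n}$ is the decreasing quantile function of the \emph{empirical law} $\frac1n\sum_{j\le n}\delta_{s_j(A_n)}$, and it converges if and only if this law converges weakly.

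By \eqref{eq:fan}, the distance between $\varphi_A^K$ and $\varphi_B^K$ is at most $|A-B|_K$. Completeness yields the following principle.

\medskip\noindent\textbf{(P)} \emph{Suppose that for each $m$, $\varphi^K_{A_K^m}$ converges in probability to some $\varphi_m$ as $K\to\infty$, and that $\lim_m\limsup_K\PP(|A_K-A_K^m|_K>\varepsilon)=0$ for all $\varepsilon>0$. Then $\varphi^K_{A_K}$ and $\varphi_m$ converge in probability to a common limit.}

\subsection{Gluings of polygons}

Consider a $2k$-gon whose corners are alternately \emph{row} and \emph{column} corners. When the corners are labelled by elements of $\{1,\dots,n\}$, each side $e$ receives a row label $i(e)$ and a column label $j(e)$. We write $A_e$, $\xi_e$, $z_e$ for the corresponding entries and grid point. Then
$$\Tr(AA^\top)^k=\sum_{\rm labels}\prod_eA_e.$$

A \emph{gluing} $\pi$ of $q$ such polygons is a set of disjoint pairs of sides. The other sides are \emph{free}, and $\pi$ is \emph{complete} if there are none. Identifying paired sides, row corner with row corner, produces a compact surface whose boundary consists of the free sides. We call $\pi$ \emph{spherical} if this surface is a single sphere. The classes of identified corners are the \emph{vertices}. They form a set $\mathcal V$, and $\deg v$ is the number of corners in $v$. Classically, the spherical gluings of one $2k$-gon are its non-crossing pairings; there are at most $4^k$ of them and each has $k+1$ vertices.

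Let $r,r'$ be summable covariance sequences on $\Z$, equal to $\rho_\alpha,\rho_\beta$ unless stated otherwise. For a labelling put
$$\rho_\pi:=\prod_{\{e,e'\}\in\pi}r(i(e)-i(e'))\,r'(j(e)-j(e')).$$
Attach a bounded function on $[0,1]^2$ to each polygon, and let $w_e$ be the function attached to the polygon containing $e$. For complete $\pi$ set
$$I(\pi):=\prod_{v\ \rm row}r^{*\deg v}(0)\prod_{v\ \rm column}r'^{*\deg v}(0)\int_{[0,1]^{\mathcal V}}\prod_ew_e(x_{{\rm row}(e)},x_{{\rm col}(e)})\,dx,$$
where $*$ denotes convolution and ${\rm row}(e),{\rm col}(e)$ are the two vertices of $e$.

Let $m_k(w)$ be the sum of $I(\pi)$ over the spherical gluings of a $2k$-gon carrying $w$. Let $\Gamma_{k,l}(w,\tilde w)$ be the sum over the spherical gluings of a $2k$-gon carrying $w$ with a $2l$-gon carrying $\tilde w$. For example,
\begin{equation}\label{eq:ex}
m_1(w)=\int w^2,\qquad\Gamma_{1,1}(w,\tilde w)=2\sum_{c,d}\rho_\alpha(c)^2\rho_\beta(d)^2\int w^2\tilde w^2=\sigma_{\alpha,\beta}^2\int w^2\tilde w^2.
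\end{equation}
If $w$ is bounded and a.e.\ continuous, Lemma \ref{l:bulk} shows that there is a unique compactly supported probability measure $\nu_w$ on $[0,\infty)$ with $\int x^{2k}d\nu_w=m_k(w)$ for all $k$. The maximum of its support is
$$\lambda(w):=\lim_km_k(w)^{1/2k}.$$

\section{Convergence of the singular values}\label{s:main}

Let $M_n$ be given by \eqref{eq:M}, let $T$ be the operator on $L^2[0,1]$ with kernel $\frac14g'(W)$, and put $\lambda:=\lambda(g(W))$. In the first two theorems all limits hold in probability.

\begin{theorem}\label{th:main}
Let $0<\alpha,\beta\le\frac12$ and $g\in\mathcal C^2(\R)$. The empirical law of $M_n$ converges weakly to $\nu_{g(W)}$. Moreover, for every fixed $j\ge1$:
\begin{itemize}
\item[(i)] if $h>\frac12$, then $s_j(M_n)\to\lambda$;
\item[(ii)] if $h=\frac12$, then $s_j(M_n)\to\max\{\lambda,s_j(T)\}$;
\item[(iii)] if $h<\frac12$, then $\|n^{h-1/2}M_n-T\|\to0$, and so $n^{h-1/2}s_j(M_n)\to s_j(T)$.
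\end{itemize}
\end{theorem}

\begin{theorem}\label{th:count}
Let $h<\frac12$, $g\in\mathcal C^4(\R)$ and $\gamma:=\frac{1-2h}{1+2h}$. The limit $\kappa:=\lim_jj^{1/2+h}s_j(T)$ exists and is finite. Almost surely, $\kappa>0$ if and only if $g''(W)$ does not vanish identically on $[0,1]^2$. For all $y>0$ and $\varepsilon>0$,
\begin{gather}
s_{[yn^\gamma]+1}(M_n)\longrightarrow\max\{\lambda,\ \kappa\,y^{-1/2-h}\},\label{eq:profile}\\
n^{-\gamma}\,\#\{j:s_j(M_n)>\lambda+\varepsilon\}\longrightarrow\Big(\frac\kappa{\lambda+\varepsilon}\Big)^{2/(1+2h)}.\label{eq:count}
\end{gather}
\end{theorem}

For $z=(s,t)\in[0,1]^2$, let $M_{n,z}$ be the upper left $[ns]\times[nt]$ block of $M_n$. Let $M'_{n,z}$ be the same matrix with $\xi$ replaced by $\xi'$ and the weights unchanged. Put
$$Y^n(k,g,z):=\Tr(M_{n,z}M_{n,z}^\top)^k-\E'\Tr(M'_{n,z}M_{n,z}'^{\top})^k.$$

\begin{theorem}\label{th:clt}
Let $0<\alpha,\beta\le\frac12$ with $h>\frac12$. The family $Y^n(k,g,z)$, indexed by $k\ge1$, $g\in\mathcal C^{4k}(\R)$ and $z\in[0,1]^2$, converges stably in finite-dimensional law. Conditionally on $W$, the limit $Y$ is centered Gaussian with
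$$\E[Y(k,g,z)\,Y(l,\tilde g,\tilde z)\mid W]=\Gamma_{k,l}\big(g(W)\mathbf 1_{[0,z]},\ \tilde g(W)\mathbf 1_{[0,\tilde z]}\big).$$
\end{theorem}

\begin{remarks}\rm
\begin{itemize}
\item[1)] We have $Y^n(1,g,z)=X^n_z(g^2)$. By \eqref{eq:ex} and the identity $f=(\frac{f+1}2)^2-(\frac{f-1}2)^2$, the case $k=1$ of Theorem \ref{th:clt} gives \eqref{eq:rev}.
\item[2)] Theorem \ref{th:clt} fails for $h\le\frac12$. For $g(x)=x$, \eqref{eq:cov} gives $\E Y^n(1,g,(1,1))\sim n^{1-2h}/8$, whereas in a fixed finite sum of chaoses convergence in law implies convergence of the means.
\item[3)] The outliers are due only to the dependence between weights and increments. By Lemma \ref{l:norm}, $\|M'_{n,(1,1)}\|\to\lambda$ whatever the value of $h$.
\item[4)] Both alternatives in (ii) occur with positive probability. For $g(x)=x$ we have $s_1(T)=\frac14$, while $\|W\|_{L^2}\le\lambda\le4\|W\|_\infty$ on $[0,1]^2$ by \eqref{eq:ex} and Lemma \ref{l:bulk}. In contrast with \cite{BBP,BGN}, the noise does not displace the outliers. Their singular vectors have low frequencies, and the spectral density of $\xi$ vanishes at frequency zero.
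\item[5)] We have no closed formula for $\kappa$, and we do not treat Hurst indices above $\frac12$.
\end{itemize}
\end{remarks}

On the event $\{\sup_{[0,1]^2}|W|<R\}$, none of the objects above changes if $g$ is multiplied by a smooth cut-off equal to $1$ on $[-R,R]$. These events exhaust the probability space, so \emph{from now on all weight functions $g$ have compact support}. By \eqref{eq:cov}, $M_n=N_n+S_n$ with
\begin{equation}\label{eq:split}
\begin{aligned}
(N_n)_{ij}&:=n^{-1/2}\,g(W(z_{ij}))\diamond\xi_{ij},\\
(S_n)_{ij}&:=\tfrac14n^{-1/2-h}a_\alpha(i)a_\beta(j)\,g'(W(z_{ij})).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:main}]
The first assertion is Lemma \ref{l:bulk}(c). Since $\|S_n\|_\HS^2\le Cn^{1-2h}=o(n)$, the empirical law of $N_n$ also tends to $\nu_{g(W)}$. By Lemma \ref{l:N}, $\|N_n\|\to\lambda$. As $\lambda$ belongs to the support of $\nu_{g(W)}$, it follows that
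\begin{equation}\label{eq:stick}
s_{j_n}(N_n)\to\lambda\qquad\text{whenever }1\le j_n=o(n).
\end{equation}
If $h>\frac12$, then $\|S_n\|\to0$, and (i) follows.

If $h\le\frac12$, then $\alpha,\beta<\frac12$. The kernel of $n^{h-1/2}S_n$ therefore converges boundedly and a.e.\ to $\frac14g'(W)$, so $\|n^{h-1/2}S_n-T\|_\HS\to0$. Since $\|N_n\|$ is bounded in probability, this proves (iii).

Let $h=\frac12$. Choose integers $L\to\infty$ with $L=o(n)$, and write $P=P_L$, $P^\perp=1-P$. Lemma \ref{l:N} gives
\begin{equation}\label{eq:perp}
\|N_n-P^\perp N_nP^\perp\|\to0.
\end{equation}
Also $\|S_n-PTP\|\to0$. Thus $M_n$ is asymptotic in norm to the orthogonal direct sum $P^\perp N_nP^\perp\oplus PTP$. Every direct sum satisfies
\begin{equation}\label{eq:oplus}
\max\{s_j(A),s_j(B)\}\le s_j(A\oplus B)\le\max\{\|A\|,s_j(B)\}.
\end{equation}
Together with \eqref{eq:stick} and \eqref{eq:perp}, this gives (ii).
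\end{proof}

\begin{proof}[Proof of Theorem \ref{th:count}]
The assertions about $\kappa$ are Lemma \ref{l:weyl}. Put $K=n^\gamma$, so that $K^{1/2+h}=n^{1/2-h}$, $K\to\infty$ and $K=o(n)$. The operator $\hat T:=K^{1/2+h}T$ satisfies $\varphi^K_{\hat T}(y)\to\kappa y^{-1/2-h}$ for each $y>0$.

Let $S_n^0$ be $S_n$ without the factors $a_\alpha(i)a_\beta(j)$. Lemma \ref{l:discr}, applied to sampling on the mesh $1/n$, gives $|S_n^0-\hat T|_K\to0$. In particular $\varphi^K_{S_n^0}(y)$ is bounded in probability for each $y$. We have $S_n=\Lambda_\alpha S_n^0\Lambda_\beta$ with $\Lambda_H={\rm diag}(a_H(i))$. Here $\|\Lambda_H\|\le1$ and
$$\varphi^K_{P_n-\Lambda_H}(y)\le\sup_{i>yK}|1-a_H(i)|\to0\qquad(H=\alpha,\beta).$$
So \eqref{eq:fan} gives $|S_n-S_n^0|_K\to0$.

Choose integers $L=o(n)$ with $L/K\to\infty$, and let $P=P_L$. Lemma \ref{l:discr} gives $|\hat T-P\hat TP|_K\to0$, and \eqref{eq:perp} holds again. Hence
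$$\big|M_n-(P^\perp N_nP^\perp\oplus P\hat TP)\big|_K\to0.$$
Since $y\mapsto\kappa y^{-1/2-h}$ is continuous, it is also the pointwise limit of $\varphi^K_{P\hat TP}$. By \eqref{eq:stick}--\eqref{eq:oplus}, the function $\varphi^K$ of the direct sum tends to $\max\{\lambda,\kappa y^{-1/2-h}\}$ at every $y$. This limit is continuous, so $\varphi^K_{M_n}$ has the same limit, which is \eqref{eq:profile}.

The left side of \eqref{eq:count} equals $\inf\{y>0:\varphi^K_{M_n}(y)\le\lambda+\varepsilon\}$. The limit in \eqref{eq:profile} is strictly decreasing wherever it exceeds $\lambda$. Passing to subsequences along which \eqref{eq:profile} holds almost surely for all rational $y$, we obtain \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Assume first that the functions $g$ are smooth. We have
\begin{equation}\label{eq:Y}
Y^n(k,g,z)=n^{-k}\sum_{\rm labels}F\cdot\Big(\prod_e\xi_e-\E\prod_e\xi_e\Big),
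\end{equation}
where $F:=\prod_eg(W(z_e))\mathbf 1_{\{i(e)\le ns,\,j(e)\le nt\}}$. Take $q$ such variables $Y^n_1,\dots,Y^n_q$, not necessarily distinct, and let $2k$ now be the total number of sides of their polygons. Let $Z$ be a $\mathcal C_b^\infty$ function of finitely many values of $W$, and put $\Phi=ZF_1\cdots F_q$. Repeated integration by parts gives
$$\E\Big[\Phi\prod_e\xi_e\Big]=\sum_\pi\rho_\pi\,\E\Big[\Big(\prod_{e\ \rm free}D_{\xi_e}\Big)\Phi\Big],$$
where $\pi$ runs over all gluings. By Wick's formula and inclusion--exclusion, the centerings in \eqref{eq:Y} remove exactly those gluings in which some polygon has all its sides paired among themselves. With $\sum'$ denoting the sum over the remaining gluings,
\begin{equation}\label{eq:mom}
\E[ZY_1^n\cdots Y^n_q]={\sum_\pi}'\,n^{-k}\sum_{\rm labels}\rho_\pi\,\E\Big[\Big(\prod_{e\ \rm free}D_{\xi_e}\Big)\Phi\Big].
\end{equation}

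If $\pi$ has $p$ free sides, the last expectation is $O(n^{-ph})$ by \eqref{eq:cov}, uniformly in the labels. By Lemma \ref{l:count}, the term of $\pi$ is therefore
$$O\big(n^{\,p(1/2-h)+\sum_c(\chi_c-q_c)}\big),$$
where the connected component $c$ has Euler characteristic $\chi_c$ and consists of $q_c$ polygons. A component with boundary has $\chi_c\le1\le q_c$. A closed component has $\chi_c\le2\le q_c$, since closed components with one polygon have been removed. As $h>\frac12$, only the complete gluings made of spheres with two polygons each survive in the limit.

The quantity $I(\pi)$ factorizes over components. Lemma \ref{l:count} and dominated convergence thus give
$$\E[ZY_1^n\cdots Y^n_q]\longrightarrow\E\Big[Z\sum_{\text{pairings of }\{1,\dots,q\}}\ \prod_{\{a,b\}}\Gamma^{ab}\Big],$$
where $\Gamma^{ab}$ is the covariance announced for $Y_a,Y_b$. (The indicators in $F$ are sampled at $z_e+(\frac1n,\frac1n)$, which does not affect the Riemann sums in that lemma.)

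The case $q=2$ with $Z\ge0$ shows that the matrix $(\Gamma^{ab})$ is almost surely nonnegative definite. It is bounded, so the mixed Gaussian law is determined by its moments. Hence $Y^n\to Y$ in finite-dimensional law under $Z\,d\PP$, for every $Z\ge0$ as above with $\E Z=1$. Such $Z$ span a dense subspace of $L^1(\sigma(W))$, so the convergence is stable.

Finally let $g\in\mathcal C^{4k}$, where $k$ is again the index of a single trace, and let $\tilde g$ be smooth with $\|g-\tilde g\|_\infty\le1$. The difference $Y^n(k,g,z)-Y^n(k,\tilde g,z)$ has the form \eqref{eq:Y}, with $F$ replaced by a difference of two products. Formula \eqref{eq:mom} for its second moment involves at most $4k$ derivatives. The terms with $p>0$ tend to zero, and those with $p=0$ contain no derivative. So the upper limit of this second moment is at most $C\|g-\tilde g\|_\infty^2$, with $C$ depending only on $k$ and $\|g\|_\infty$. Since $\Gamma_{k,l}$ is continuous for the uniform norm, the result extends to $g$.
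\end{proof}

\section{Useful lemmas}\label{s:lemmas}

The first two lemmas are standard consequences of the genus expansion. The next three control $N_n$, and the last two concern $T$.

\begin{lemma}\label{l:count}
Let $\pi$ be a gluing of polygons having $2k$ sides in all, $p$ of them free. If its connected components have Euler characteristics $\chi_c$ and consist of $q_c$ polygons, then
$$|\mathcal V|=k+\frac p2+\sum_c(\chi_c-q_c),\qquad\sum_{\rm labels}|\rho_\pi|\le Cn^{|\mathcal V|}.$$
If $p=0$ and the $w_e$ are bounded and a.e.\ continuous, then
$$n^{-|\mathcal V|}\sum_{\rm labels}\rho_\pi\prod_ew_e(z_e)\to I(\pi).$$
\end{lemma}

\begin{proof}
The surface has $k+p/2$ edges, so the first identity is Euler's formula. Link two corners for each factor of $\rho_\pi$ which involves their labels. A corner is adjacent to two sides, so the corners in each vertex form a path or a cycle. Summation along it contributes at most $Cn$, since $r$ and $r'$ are summable.

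If $p=0$, every vertex is a cycle. Choose one corner in each, and describe the other labels by their offsets from it. For fixed offsets, $\rho_\pi$ is constant and the remaining sum, divided by $n^{|\mathcal V|}$, is a Riemann sum for the integral in $I(\pi)$. Summing over the offsets by dominated convergence produces the convolution powers.
\end{proof}

\begin{lemma}\label{l:bulk}
For each $n$ let $\Xi$ be a centered Gaussian $n\times n$ array with covariance $r(i-k)r'(j-l)$, where $r,r'$ are fixed summable covariance sequences. Put $A_n(w):=n^{-1/2}(w(z_{ij})\Xi_{ij})$.
\begin{itemize}
\item[(a)] If $w$ is deterministic, bounded and a.e.\ continuous, the empirical law of $A_n(w)$ converges in probability to a compactly supported law $\nu_w$ with even moments $m_k(w)$, computed with $r,r'$.
\item[(b)] The quantile functions of $\nu_w$ and $\nu_{\tilde w}$ differ by at most $2(\|r\|_1\|r'\|_1)^{1/2}\|w-\tilde w\|_\infty$. In particular, for $\Xi=\xi$, $|\lambda(w)-\lambda(\tilde w)|\le4\|w-\tilde w\|_\infty$.
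\item[(c)] The convergence in (a) holds for every random continuous $w$, however it depends on the arrays $\Xi$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $A=A_n(w)$. By Wick's formula and Lemma \ref{l:count}, a complete gluing of characteristic $\chi$ contributes $n^{\chi-2}(I(\pi)+o(1))$ to $\E[n^{-1}\Tr(AA^\top)^k]$. So this mean tends to $m_k(w)$. The variance is a sum over the connected complete gluings of two polygons, and is $O(n^{-2})$. Since $m_k(w)\le C^k$, the method of moments applies.

(b) We have $|s_j(A_n(w))-s_j(A_n(\tilde w))|\le\|A_n(w-\tilde w)\|$ for all $j$. Apply \eqref{eq:gauss} with $v^2=\|r\|_1\|r'\|_1\|w-\tilde w\|^2_\infty/n$.

(c) By separability there is a countably valued random continuous function $w^m$ with $\|w-w^m\|_\infty\le1/m$. The convergence for $w^m$ follows by applying (a) to each of its values. Moreover $\E\|A_n(w-w^m)\|_\HS^2\le Cn/m^2$. We conclude by \eqref{eq:small}, (P) and (b).
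\end{proof}

\begin{lemma}\label{l:norm}
Let $w$ be deterministic and continuous, and let $A_n=n^{-1/2}(w(z_{ij})\xi_{ij})$. Then $\|A_n\|\to\lambda(w)$ in probability. If $\alpha,\beta<\frac12$ and $L=o(n)$, then also $\|A_nP_L\|+\|P_LA_n\|\to0$ in probability.
\end{lemma}

\begin{proof}
\textbf{Estimate of $\|A_n\|$.} By Lemma \ref{l:bulk}(a) and \eqref{eq:gauss}, it suffices to prove that $\limsup\E\|A_n\|\le\lambda(w)$.

Fix an integer $R$ and put $J_a=[\frac{a-1}R,\frac aR)$. Let $w_R$ be the step function equal to $w_{ab}:=w(\frac aR,\frac bR)$ on $J_a\times J_b$. Choose continuous functions $\zeta_1,\dots,\zeta_R$ on $[0,1]$ with $\sum_a\zeta_a^2=1$, such that $\zeta_a$ vanishes outside the $R^{-2}$-neighbourhood of $J_a$. Let $I_a$ be a set of $\ell$ consecutive integers containing every $i\in\{1,\dots,n\}$ with $\zeta_a(\frac{i-1}n)\ne0$, where $R\ell/n\to1+2/R$.

Let $X$ be the $R\ell\times R\ell$ matrix with independent blocks, the block $(a,b)$ being distributed as $n^{-1/2}w_{ab}(\xi_{ij})_{i\in I_a,j\in I_b}$. Define an isometry $U:\R^n\to\R^{R\ell}$ by $(Ux)_{a,i}=\zeta_a(\frac{i-1}n)x_i$, with value zero if $i\notin\{1,\dots,n\}$. The entries of $\Cov A_n-\Cov(U^\top XU)$ are
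$$\frac1n\rho_\alpha(i-k)\rho_\beta(j-l)\Big[w(z_{ij})w(z_{kl})-\sum_{a,b}w_{ab}^2\,(\zeta_a\otimes\zeta_b)(z_{ij})\,(\zeta_a\otimes\zeta_b)(z_{kl})\Big].$$
The bracket is a continuous function of the two points. On the diagonal it is bounded by some $\varepsilon_R$ which tends to $0$ as $R\to\infty$. The absolute row sums of this symmetric matrix, and hence its norm, are thus at most $(4\varepsilon_R+o(1))/n$. Adding independent Gaussian entries of this variance to $U^\top XU$ gives a covariance larger than $\Cov A_n$. Therefore
\begin{equation}\label{eq:ims}
\E\|A_n\|\le\E\|X\|+4\sqrt{\varepsilon_R}+o(1).
\end{equation}

We apply \eqref{eq:bbvh} to $\check X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Since $\|\Cov\check X\|\le C/n$, the error term tends to zero. Consider a non-crossing pairing $\pi$ in $\E\Tr\check X^{2k}=2\,\E\Tr(XX^\top)^k$. All the corners of a vertex must have the same block index. Summing their remaining labels gives $\Tr Q^{\deg v}$, where $Q$ is the compression to $\ell$ consecutive sites of the nonnegative operator $\mathcal Q$ of convolution by $\rho_H$ on $\ell^2(\Z)$. Here $H=\alpha$ for row vertices and $H=\beta$ for column vertices. If $(u_i)$ is an orthonormal eigenbasis of $Q$, Jensen's inequality gives
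$$0\le\Tr Q^d=\sum_i\langle u_i,\mathcal Qu_i\rangle^d\le\sum_i\langle u_i,\mathcal Q^du_i\rangle=\ell\,\rho_H^{*d}(0).$$
Each pair of sides carries a nonnegative factor $w_{ab}^2/n$. After summation over the block indices, $\pi$ contributes at most $n^{-k}(R\ell)^{k+1}I(\pi)$ to $\E\Tr(XX^\top)^k$, with $I(\pi)$ computed for $w_R$. Hence $\|\check X_{\rm free}\|\le(R\ell/n)^{1/2}\lambda(w_R)$. With \eqref{eq:ims} this yields
$$\limsup_n\E\|A_n\|\le(1+2/R)^{1/2}\lambda(w_R)+4\sqrt{\varepsilon_R}.$$
Let $R\to\infty$ and use Lemma \ref{l:bulk}(b).

\smallskip\noindent\textbf{Estimate of $\|A_nP_L\|$.} We view $A_nP_L$ as a Gaussian $n\times L$ matrix. By \eqref{eq:gauss} it is enough to show that its covariance has norm $o(1/n)$.

A unit linear form in this matrix can be written $\sum_{i,j}(A_n)_{ij}x_{ij}$ with $x_{ij}=\sqrt n\int_{(j-1)/n}^{j/n}v_i$, where the $v_i$ lie in the range of $P_L$ and $\sum_i\|v_i\|^2=1$. Extend $v_i$ by zero to $\R$. Extend $w$ to a bounded uniformly continuous function on $\R^2$, with modulus of continuity $\omega$. Put $y_i=(w(z_{ij})x_{ij})_{j\in\Z}$. Since $\sum|\rho_\alpha|\le2$ and $\sum\rho_\beta=0$, the variance of the linear form is at most
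$$\frac2n\sum_i\sum_k\rho_\beta(k)\langle y_i,y_i(\cdot+k)\rangle=\frac1n\sum_i\sum_{k\ne0}|\rho_\beta(k)|\,\|y_i-y_i(\cdot+k)\|^2.$$
A step function $v$ of mesh $1/L$ satisfies $\|v-v(\cdot+\tau)\|\le2\min(1,\sqrt{|\tau|L})\|v\|$. Hence
$$\|y_i-y_i(\cdot+k)\|\le\Big(2\|w\|_\infty\min\big(1,\sqrt{|k|L/n}\big)+\omega(|k|/n)\Big)\|v_i\|.$$
By dominated convergence in $k$, the variance is $o(1/n)$ uniformly in the linear form. The argument for $P_LA_n$ is symmetric.
\end{proof}

\begin{lemma}\label{l:dec}
Let each $u_{ij}$ be a finite sum of variables $\psi(X)$, with $\psi\in\mathcal C_c^2(\R)$ and $X$ in the first chaos. Then
$$\E\big\|(u_{ij}\diamond\xi_{ij})_{i,j\le n}\big\|\le2\pi\sqrt n\ \E\max_{i,j}|(1-\mathcal L)u_{ij}|.$$
\end{lemma}

\begin{proof}
Put $v_{ij}=(1-\mathcal L)u_{ij}$, a bounded function of finitely many Gaussian variables. For $t>0$ let $c=e^{-t}$ and $s=\sqrt{1-c^2}$. Differentiating the Gaussian kernel gives
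$$D_{\xi_{ij}}O_tv_{ij}=\frac cs\,\E'[v_{ij}(cW+sW')\,\xi'_{ij}],$$
and therefore
$$s\,(O_tv_{ij})\diamond\xi_{ij}=\E'\big[v_{ij}(cW+sW')\,(s\xi_{ij}-c\xi_{ij}')\big].$$
The pair $(cW+sW',sW-cW')$ has the law of $(W,W')$. By Jensen's inequality, and then \eqref{eq:gauss} conditionally on $W$,
$$s\,\E\|((O_tv_{ij})\diamond\xi_{ij})\|\le\E\|(v_{ij}\xi'_{ij})\|\le4\sqrt n\,\E\max|v_{ij}|.$$
Finally $u_{ij}=\int_0^\infty e^{-t}O_tv_{ij}\,dt$. The first display justifies differentiation under this integral, and $\int_0^\infty e^{-t}(1-e^{-2t})^{-1/2}dt=\pi/2$.
\end{proof}

\begin{lemma}\label{l:N}
Let $g\in\mathcal C^2_c(\R)$. Then $\|N_n\|\to\lambda(g(W))$ in probability. If $\alpha,\beta<\frac12$ and $L=o(n)$, then also $\|N_nP_L\|+\|P_LN_n\|\to0$ in probability.
\end{lemma}

\begin{proof}
Let $(\eta_k)$ be an orthonormal basis of the first chaos, and set
$$W^m(z):=\E[W(z)\mid\eta_1,\dots,\eta_m]=\sum_{k\le m}\eta_k\,\E[\eta_kW(z)].$$
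By martingale convergence in $\mathcal C([0,1]^2)$, $W^m\to W$ uniformly, almost surely. The variances converge uniformly by Dini's theorem.

Define $N_n^m$ as in \eqref{eq:split}, with $g(W^m)$ in place of $g(W)$. We have $(1-\mathcal L)g(X)=\Psi(X,\Var X)$, where $\Psi(x,v)=g(x)+xg'(x)-vg''(x)$ is bounded and uniformly continuous on $\R\times[0,1]$. So Lemma \ref{l:dec} gives
\begin{equation}\label{eq:unif}
\lim_{m\to\infty}\sup_n\E\|N_n-N_n^m\|=0.
\end{equation}

Fix $m$ and put $c^k_{ij}=\E[\eta_k\xi_{ij}]$. For every array $x$ we have $(\sum x_{ij}c^k_{ij})^2\le\Var(\sum x_{ij}\xi_{ij})\le4\|x\|_\HS^2$. Hence $\|c^k\|_\HS\le2$. With $(\eta'_k)$ an independent copy of $(\eta_k)$, the array
$$\tilde\xi:=\xi+\sum_{k\le m}(\eta_k'-\eta_k)\,c^k$$
has the law of $\xi$ and is independent of $W^m$. Let $\tilde A_n=n^{-1/2}(g(W^m(z_{ij}))\tilde\xi_{ij})$. The entries of $N_n^m-\tilde A_n$ are
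$$n^{-1/2}\sum_{k\le m}c^k_{ij}\Big(g(W^m(z_{ij}))(\eta_k-\eta_k')-g'(W^m(z_{ij}))\,\E[\eta_kW(z_{ij})]\Big),$$
so $\E\|N_n^m-\tilde A_n\|_\HS\le Cm/\sqrt n$. Lemma \ref{l:norm} applies to $\tilde A_n$ conditionally on $W^m$. This proves both claims for $N_n^m$, with $\lambda(g(W^m))$ as the limit of the norm. Now let $m\to\infty$, using \eqref{eq:unif} and Lemma \ref{l:bulk}(b).
\end{proof}

In the last two lemmas $g\in\mathcal C^4_c(\R)$, $F:=g'/4$, and $G:=F(W)$ is the kernel of $T$. Consider a rectangle in $[0,1]^2$ with sides $\tau,\tau'$. Let $x$ be the value of $W$ at its lower left corner, $U$ and $V$ the increments along the two sides issued from that corner, and $\Delta W$ the rectangular increment. The rectangular increment of $G$ is
$$\Delta G=F(x+U+V+\Delta W)-F(x+U)-F(x+V)+F(x).$$
Taylor's formula gives $|\Delta G|\le C(|\Delta W|+|UV|)$, whence
\begin{equation}\label{eq:rect}
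\E|\Delta G|^2\le C\tau^{2\alpha}\tau'^{2\beta}.
\end{equation}
It also gives
\begin{equation}\label{eq:taylor}
|\Delta G-F'(x)\Delta W-F''(x)UV|\le C(|\Delta W|+|UV|)(|U|+|V|+|\Delta W|).
\end{equation}

\begin{lemma}\label{l:discr}
Let $\Pi$ replace a function, on each interval $[\frac{a-1}L,\frac aL)$, either by its mean (so that $\Pi=P_L$) or by its value at the left endpoint. Let $T^\Pi$ have kernel $(\Pi\otimes\Pi)G$. Then $|K^{1/2+h}(T-T^\Pi)|_K\to0$ in probability as $\min(K,L/K)\to\infty$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and let $J=\lceil\delta K\rceil$. We may assume $L\ge J$. Write
\begin{align*}
G-(\Pi\otimes\Pi)G={}&\big[P_J\otimes(1-\Pi)+(1-\Pi)\otimes P_J\big]G\\
&+\big[(1-P_J)\otimes(1-\Pi)+(1-\Pi)\otimes(\Pi-P_J)\big]G.
\end{align*}
The first kernel has rank at most $2J$. At each point, the two terms of the second kernel $G_2$ are averages of signed rectangular increments of $G$, over rectangles with sides at most $(1/J,1/L)$ and $(1/L,2/J)$ respectively. By \eqref{eq:rect},
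$$K^{-1}\,\E\|K^{1/2+h}G_2\|_{L^2}^2\le C\big(\delta^{-2\alpha}(K/L)^{2\beta}+\delta^{-2\beta}(K/L)^{2\alpha}\big)\to0.$$
Use \eqref{eq:small} and let $\delta\to0$.
\end{proof}

\begin{lemma}\label{l:weyl}
The sequence $j^{1/2+h}s_j(T)$ converges in probability to a finite random variable $\kappa$. Almost surely, $\kappa=0$ if and only if $g''(W)\equiv0$ on $[0,1]^2$.
\end{lemma}

\begin{proof}
Let $\bar G$ be the $L\times L$ matrix of the means of $G$ on the cells $[\frac{a-1}L,\frac aL)\times[\frac{b-1}L,\frac bL)$. Let $\theta$ be the shift on $\R^L$ given by $(\theta x)_a=x_{a-1}$ and $(\theta x)_1=0$. Put $\nabla=1-\theta$ and $\Theta_L=L^{h-1/2}\nabla\bar G\nabla^\top$. The matrix of $P_LTP_L$ is $\bar G/L$, so
\begin{equation}\label{eq:inv}
T_L:=L^{1/2+h}P_LTP_L=\nabla^{-1}\Theta_L(\nabla^{-1})^\top.
\end{equation}

\noindent\textbf{Step 1: approximation of $\Theta_L$.} For a point $z$, let $\Delta G(z)$ and $\Delta W(z)$ be the increments over the square $z+[0,1/L]^2$. For $a,b\ge2$, the entry $\sqrt L\,(\Theta_L)_{ab}$ is the mean of $L^h\Delta G(z)$ over $z$ in the cell $(a-1,b-1)$. For $a,b\in\Z$ let $\Xi_{ab}$ be the corresponding mean of $L^h\Delta W(z)$. This array has covariance $r_\alpha(a-a')r_\beta(b-b')$, where
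$$r_H(k)=\int_0^1\!\!\int_0^1\rho_H(k+x-x')\,dx\,dx'.$$
The sequence $r_H$ is summable. Moreover $r_H(0)>0$, since by the spectral representation of fractional Brownian motion it is a positive multiple of $\int|e^{iu}-1|^4|u|^{-3-2H}du$. Put $w=F'(W)$ and $B_L=L^{-1/2}(w(\frac{a-1}L,\frac{b-1}L)\Xi_{ab})_{a,b\le L}$. We claim that
\begin{equation}\label{eq:TB}
|\Theta_L-B_L|_L\to0\quad\text{in probability}.
\end{equation}

Fix $R<L$ and split $\{2,\dots,L\}^2$ into $R^2$ product blocks with sides at most $L/R+1$. For each block choose a point $z_0=(s_0,t_0)$ in one of its cells. Apply \eqref{eq:taylor} at a point $z=(s,t)$ of the cell $(a-1,b-1)$, and make the following replacements:
\begin{itemize}
\item $F'(W(z))$ by $w(\frac{a-1}L,\frac{b-1}L)$, and $F''(W(z))$ by $F''(W(z_0))$;
\item $t$ by $t_0$ in $U=W(s+\frac1L,t)-W(s,t)$;
\item $s$ by $s_0$ in $V=W(s,t+\frac1L)-W(s,t)$.
\end{itemize}
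The last two change $L^\alpha U$ and $L^\beta V$ by Gaussian variables of variances $|t-t_0|^{2\beta}$ and $|s-s_0|^{2\alpha}$. So the total error on $L^h\Delta G(z)$, including the remainder in \eqref{eq:taylor}, is $O(R^{-\min(\alpha,\beta)})$ in $L^2(\PP)$.

After the replacements, the term in $UV$ is, on each block, a function of $s$ times a function of $t$. Its cell means therefore form a matrix of rank at most one on each block. Thus $\Theta_L-B_L$ is the sum of a matrix of rank at most $R^2+2$ and a matrix $E$ with $\E\|E\|_\HS^2\le CLR^{-2\min(\alpha,\beta)}$. By \eqref{eq:small}, letting $L\to\infty$ and then $R\to\infty$ proves \eqref{eq:TB}.

\smallskip\noindent\textbf{Step 2: polynomials in the shift.} Let $Q(x)=\sum q_kx^k$ be a polynomial, and put $\Xi^Q_{ab}=\sum_{k,l}q_kq_l\,\Xi_{a-k,b-l}$. The covariance of $\Xi^Q$ is again a product of two summable covariance sequences. By uniform continuity of $w$, the matrix $Q(\theta)B_LQ(\theta)^\top$ differs from $L^{-1/2}(w(\frac{a-1}L,\frac{b-1}L)\Xi^Q_{ab})$ by a matrix of bounded rank plus a matrix whose squared Hilbert--Schmidt norm is $o(L)$ in probability. By Lemma \ref{l:bulk}(c) and \eqref{eq:TB}, the function $\varphi^L$ of $Q(\theta)\Theta_LQ(\theta)^\top$ converges in probability. In particular $\varphi^L_{\Theta_L}(y)$ is bounded in probability for each $y$.

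\smallskip\noindent\textbf{Step 3: inversion of $\nabla$.} Let $u\in[\frac12,1]$. The matrix $1-u\theta$ differs by rank one from a circulant matrix with singular values $|1-ue^{2\pi ik/L}|\ge2|k|/L$, $-L/2<k\le L/2$. By interlacing, $s_j((1-u\theta)^{-1})\le CL/j$ for $j\ge3$, uniformly in $u$.

For $u<1$, truncating the Neumann series gives a polynomial $Q_u$ with $\|(1-u\theta)^{-1}-Q_u(\theta)\|\le1-u$ for all $L$. We also have
$$\nabla^{-1}-(1-u\theta)^{-1}=(1-u)\nabla^{-1}\theta(1-u\theta)^{-1}.$$
Hence \eqref{eq:fan} yields, for $4/L\le y\le1$,
$$\varphi^L_{\nabla^{-1}}(y)+\varphi^L_{Q_u(\theta)}(y)\le\frac Cy,\qquad\varphi^L_{\nabla^{-1}-Q_u(\theta)}(y)\le\frac{C(1-u)}{y^2}.$$
By \eqref{eq:inv} and \eqref{eq:fan} again, the matrix $E_u=T_L-Q_u(\theta)\Theta_LQ_u(\theta)^\top$ satisfies
$$\varphi^L_{E_u}(6y)\le C(1-u)\,y^{-3}\varphi^L_{\Theta_L}(y).$$
So (P) applies as $u\uparrow1$, and $\varphi^L_{T_L}$ converges in probability.

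\smallskip\noindent\textbf{Step 4: scaling.} For integers $K$ put $\psi_K(y)=K^{1/2+h}s_{[yK]+1}(T)$. For a fixed integer $m$, the function $\varphi^K$ of $K^{1/2+h}P_{mK}TP_{mK}$ is $y\mapsto m^{-1/2-h}\varphi^{mK}_{T_{mK}}(y/m)$, which converges by Step 3. By Lemma \ref{l:discr} and (P), $\psi_K$ converges in probability to some $\psi$.

The identity $\psi_{mK}(y)=m^{1/2+h}\psi_K(my)$ passes to the limit. Almost surely, then, $\psi(y)=m^{1/2+h}\psi(my)$ for all $y$ and all integers $m\ge1$. With $\kappa:=\psi(1)$ this gives $\psi(y)=\kappa y^{-1/2-h}$, first for rational $y$ and then, by monotonicity, for all $y$. As $\psi$ is continuous, $\psi_K(1)\to\kappa$, which is the first assertion.

\smallskip\noindent\textbf{Step 5: positivity.} By \eqref{eq:inv} and $\|\nabla\|\le2$, we have $\varphi^L_{\Theta_L}\le4\psi_L$. On $\{\kappa=0\}$ the limiting empirical law of $\Theta_L$ is therefore $\delta_0$. By \eqref{eq:TB} and Lemma \ref{l:bulk}, this law has second moment $r_\alpha(0)r_\beta(0)\int w^2$. So $w=g''(W)/4$ vanishes identically on that event. Conversely, if $g''(W)\equiv0$, then $g'$ is constant on the range of $W$, the operator $T$ has rank at most one, and $\kappa=0$.
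\end{proof}

\end{document}
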